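# Approximate Maximum Principle for Free-Time Polyhedral Sweeping Processes on Variable Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns catching-up discretizations, with $k$ steps of length at most $h$, of a free-time optimal control problem for a sweeping process over a fixed convex polyhedron. The data are Lipschitz, the control set is arbitrary, and no constraint qualification is imposed. We show that discrete optimal solutions whose final time stays away from its upper bound satisfy the global maximum condition and the constancy of the Hamiltonian with mean error $O(h^{1/2})$. The adjoint relations are taken at points $O(h^{1/2})$-close to the solution. If the steps are optimized too and the endpoint is free, both errors drop to $O(h^{2/3})$ for all but an arbitrarily small proportion of the values of $k$. Examples show that both exponents are sharp for estimates uniform in the initial state, that exceptional values of $k$ occur, and that exact adjoint relations cannot be retained in general.

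## 1. Introduction and Problem Formulation

Moreau's *sweeping process* [16] describes a point kept in a convex set by a normal reaction. With a controlled drift it becomes
$$
\dot x(t)\in-N(x(t);C)+g(x(t),u(t)),\quad u(t)\in U\ \text{ a.e. on }[0,T],\quad x(0)=x_0\in C, \tag{1.1}
$$
where $N(x;C)$ is the normal cone of convex analysis. Throughout the paper,
$$
C:=\{x\in\mathbb R^n\mid\langle a_j,x\rangle\le c_j,\ j=1,\dots,s\}.
$$
The free-time problem $(P)$ is to minimize $\varphi_0(x(T),T)$ subject to (1.1), to $0\le T\le T_*$, and to $\varphi_l(x(T),T)\le0$ for $l=1,\dots,r$. The endpoint is *free* when $r=0$.

Cao, Khalil, Mordukhovich, Nguyen, Nguyen and Pereira [3] derived necessary conditions for discrete approximations of $(P)$ with a free endpoint and variable final time and steps. They assumed positive linear independence of the active normals. This was extended to moving polyhedra and continuous time in [7], and to prox-regular sets in [4, 5]. These discrete conditions have two limitations:

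- Their maximum principle is *local* unless convexity is assumed. It says nothing when $U$ is finite.
- The free time gives one equation for the *average* of the Hamiltonian.

Global maximum principles are known in continuous time under diagonal dominance assumptions on the active normals; see [8, 17], and [2] for free time. They do not describe the solutions of the discrete problems.

For differential equations, the discrete global condition is Mordukhovich's *approximate maximum principle* [13, Section 6.4], [14, 15]. In its simplest version, for smooth free-endpoint problems, the exact discrete adjoint satisfies the maximum condition up to an error that vanishes with the step. We know of no published counterpart for sweeping processes. Example 6.1 shows that the literal counterpart is false, even for a half-space and linear $g$.

We prove that the principle is restored if the adjoint relations may be evaluated within a tolerance $\delta$ of the solution, and we find the worst-case dependence of the error on $\delta$. Let the data be Lipschitz, let $h$ bound the steps, and let the optimal time be at most $T_*-\delta$.

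1. On uniform or variable grids, the global maximum condition and the constancy of the Hamiltonian hold with mean error $O(h/\delta)$ for $\delta\le h^{1/2}$ (Theorem 4.2). No convexity, differentiability or constraint qualification is needed. The adjoint has variation bounded independently of the grid, and the conditions are normal when $r=0$.
2. Our main result, Theorem 4.3, shows that optimizing the steps improves the error to $O(h/\sqrt\delta)$ for $\delta\le h^{2/3}$. It applies when the number $k$ of steps is *regular* in the sense of (4.8). For $r=0$ we prove that most $k$ are regular.
3. Both bounds are attained up to constants by smooth free-endpoint problems, with initial states depending on $h$ and $\delta$. For exceptional $k$, optimizing the steps does not improve the order (Theorem 6.3).

We use the projected, or catching-up, scheme. The theorem in [3] concerns an explicit scheme with a cost that tracks a known minimizer of $(P)$, so the discrete problems are not identical. Remark 4.6 explains this choice and shows how Theorem 4.2 applies to the explicit scheme.

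The proofs use three known ideas: the mean value inequality of Clarke and Ledyaev [6], the Lipschitz continuity of polyhedral reflection [10], and the rounding of relaxed controls [1, 19]. The exponent $2/3$ comes from balancing the number of inserted needle variations against the oscillation they create, to which the reflection responds at first order.

Sections 2 and 3 contain the assumptions and the tools. The optimality conditions are stated in Section 4 and proved in Section 5. Section 6 gives the examples, and Section 7 lists open questions.

## 2. Standing Assumptions

We fix $T_*>0$ and $L\ge1$ and assume the following.

**(H1)** $U$ is a nonempty set. For each $u\in U$, the mapping $g(\cdot,u)$ is $L$-Lipschitz on $\mathbb R^n$ and bounded in norm by $L$.

**(H2)** The functions $\varphi_0,\dots,\varphi_r$ are $L$-Lipschitz on $\mathbb R^{n+1}$.

The next assumption is used only where stated.

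**(H3)** The derivatives $\nabla_xg(\cdot,u)$ and $\nabla\varphi_l$ exist and are $L$-Lipschitz.

The local Lipschitz and sublinear growth conditions of [3] reduce to (H1) and (H2): all trajectories then stay in a fixed ball, and the data can be cut off outside a larger one.

The letter $K$ denotes positive constants that depend only on $n$, the vectors $a_j$, $L$ and $T_*$. They may change from line to line. We write $\Pi$ for the Euclidean projection onto $C$ and put
$$
I(y):=\{j\mid\langle a_j,y\rangle=c_j\},\qquad F(y):=\overline{\rm co}\,g(y,U).
$$
Each $\nu\in N(y;C)$ has a *representation* $\nu=\sum_{j\in I(y)}\eta_ja_j$ with $\eta_j\ge0$. Let $I^+(y,\nu)$ be the set of indices $j$ for which $\eta_j>0$ in some representation. By averaging, there is a representation whose support is exactly $I^+(y,\nu)$. For a finite sequence $w=(w_i)$ of vectors, let
$$
|w|_*:=\max_m\Big\|\sum_{i<m}w_i\Big\|.
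$$

## 3. Tools of Variational Analysis

Let $\psi$ be locally Lipschitz. A vector $\zeta$ is a *regular subgradient* of $\psi$ at $z$ if $\psi(z+d)\ge\psi(z)+\langle\zeta,d\rangle+o(\|d\|)$. The *limiting subdifferential* $\partial\psi(z)$ consists of the limits of regular subgradients at points tending to $z$. We use the following rules from [13, 18].

- The graph of $\partial\psi$ is closed.
- If $z$ locally minimizes $\psi+\rho$, with $\rho$ proper, convex and lower semicontinuous, then $0\in\partial\psi(z)+\partial\rho(z)$.
- Each subgradient of a finite maximum of locally Lipschitz functions $\psi_l$ belongs to some $\sum_l\lambda_l\partial\psi_l(z)$, with convex weights supported on the active indices.
- For locally Lipschitz $G$, we have $\partial(\psi\circ G)(z)\subset\bigcup\{\partial\langle\xi,G\rangle(z)\mid\xi\in\partial\psi(G(z))\}$.

We also use the *Bárány–Grinberg theorem* [1]: if sets $B_i$ lie in the unit ball of $\mathbb R^n$ and $0\in{\rm co}\,B_i$, then there are $b_i\in B_i$ with $|b|_*\le2n$.

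The next three lemmas are versions of known results, proved here in the form we need. The first is a case of the mean value inequality of [6].

**Lemma 3.1.** *Let $J$ be locally Lipschitz on a Euclidean space, with $J(0)=0$. Let $Y\ni0$ be compact and convex, and suppose $J\ge-\Gamma$ on $Y$, where $\Gamma>0$. Then there are $z\in Y$ and $\zeta\in\partial J(z)$ such that $\langle\zeta,\cdot\rangle\ge-2\Gamma$ on $Y$.*

*Proof.* Let $\rho$ be the gauge of $Y$, so that $Y=\{\rho\le1\}$. Let $z$ minimize $J+2\Gamma\rho$ over $Y$. The minimum is nonpositive, hence $\rho(z)\le1/2$. Since $J$ is continuous and $\rho>1$ outside $Y$, the point $z$ is an unconstrained local minimizer. Thus $\zeta=-2\Gamma\xi\in\partial J(z)$ for some $\xi\in\partial\rho(z)$. Finally, $\langle\xi,\cdot\rangle\le\rho\le1$ on $Y$. ∎

The second lemma is a coderivative estimate for polyhedra; compare [9].

**Lemma 3.2.** *Let $y\in C$, $\nu\in N(y;C)$ and $-q\in\partial\langle-p,\Pi\rangle(y+\nu)$. Then $p-q=\sum_j\gamma_ja_j$, where $\sum_j|\gamma_j|\le K\|p-q\|$ and*
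$$
\begin{aligned}
j\notin I(y)\ \text{ or }\ \langle a_j,q\rangle<0\ &\Longrightarrow\ \gamma_j=0,\\
\langle a_j,q\rangle>0\ &\Longrightarrow\ \gamma_j\ge0,\\
j\in I^+(y,\nu)\ &\Longrightarrow\ \langle a_j,q\rangle=0.
\end{aligned}\tag{3.1}
$$

*Proof.* Take regular subgradients $-q^m\to-q$ at points $y^m+\nu^m$, where $y^m\to y$, $\nu^m\to\nu$ and $\nu^m\in N(y^m;C)$. Along a subsequence, the sets $I:=I(y^m)\subset I(y)$ and $I^+:=I^+(y^m,\nu^m)$ are constant. Put
$$
Q:=\{d\mid\langle a_j,d\rangle\le0\ (j\in I),\ \ \langle a_j,d\rangle=0\ (j\in I^+)\}.
$$
Its polar $Q^\circ$ is generated by the vectors $a_j$, $j\in I$, and $-a_j$, $j\in I^+$.

For small $t>0$, the point $\Pi(y^m+\nu^m+td)$ equals $y^m+td$ if $d\in Q$, and equals $y^m$ if $d\in Q^\circ$. The subgradient inequality therefore gives $p-q^m\in Q^\circ$ and $-q^m\in Q$. Both inclusions pass to the limit. Write $p-q$ as a nonnegative combination of linearly independent generators of $Q^\circ$. This gives $\gamma$, its bound, and the first two implications.

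The vector $\nu$ lies in the cone generated by $\{a_j\mid j\in I^+\}$, so it is orthogonal to $q$ and to $y^m-y$. For any representation $\eta$ of $\nu$ at $y$, we get $\sum_j\eta_j(\langle a_j,y^m\rangle-c_j)=0$. Hence $\eta$ is supported in $I$. All terms of the sum $\sum_j\eta_j\langle a_j,q\rangle=0$ are then nonnegative, so they vanish. ∎

The third lemma is the discrete Lipschitz property of normal reflection in a polyhedron; compare [10]. We derive it from the length bound for products of projections due to Güntürk and Thao [11].

**Lemma 3.3.** *There is $\kappa$, depending only on the vectors $a_j$, with the following property. Let $y_0=y_0'$, $y_{i+1}=\Pi(y_i+b_i)$ and $y'_{i+1}=\Pi(y'_i+b'_i)$ for $i<N$. Put $\nu_i:=y_i+b_i-y_{i+1}$, and define $\nu_i'$ likewise. Then*
$$
\|y_N-y'_N\|\le\kappa|b-b'|_*,\qquad\sum_i\|\nu_i-\nu'_i\|\le\kappa\sum_i\|b_i-b'_i\|.
$$

*Proof. Step 1.* Let $\mathcal E$ be a finite family of subspaces. We claim that there is $\Lambda$ such that every orbit $\xi_0,\dots,\xi_N$ of successive orthogonal projections onto members of $\mathcal E$ satisfies
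$$
\sum_i\|\xi_{i+1}-\xi_i\|\le\Lambda\big(\|\xi_0\|^2-\|\xi_N\|^2\big)^{1/2}. \tag{3.2}
$$
For one subspace take $\Lambda=1$. Inductively, let $\Lambda'$ work for all proper subfamilies. Subtracting the common component, we may assume that the orbit is orthogonal to $\bigcap\mathcal E$. On that orthogonal complement, $\|\xi\|\le c\max_{E\in\mathcal E}{\rm dist}(\xi,E)$ for some $c\ge1$.

Cut the orbit into consecutive shortest blocks that use every member of $\mathcal E$, followed by one incomplete block. A block from $\xi$ to $\xi'$ has length at most $(\Lambda'+1)(\|\xi\|^2-\|\xi'\|^2)^{1/2}$. A complete block meets every $E$, so
$$
\|\xi\|\le c'\big(\|\xi\|^2-\|\xi'\|^2\big)^{1/2},\qquad c':=c(\Lambda'+1).
$$
Thus each complete block contracts the norm by the factor $\vartheta:=(1-c'^{-2})^{1/2}<1$. The total length is at most $(\Lambda'+1)\|\xi_0\|/(1-\vartheta)$. If there is a complete block, the last display applied to the first one yields (3.2). Otherwise the induction hypothesis applies.

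*Step 2.* The space is covered by the finitely many polyhedra
$$
\{y\in C\mid I\subset I(y)\}+{\rm cone}\{a_j\mid j\in I\}.
$$
On each of them $\Pi$ is affine, and its linear part is the orthogonal projection $P_I$ onto $\{a_j\mid j\in I\}^\perp$. Put $d_i:=y_i-y_i'$ and $w_i:=b_i-b_i'$. Integration along segments gives matrices $A_i\in{\rm co}\{P_I\}$ with
$$
d_{i+1}=A_i(d_i+w_i),\qquad\nu_i-\nu_i'=({\rm Id}-A_i)(d_i+w_i).
$$
For fixed $w$, both quantities to be estimated are convex in each $A_i$ separately. It therefore suffices to estimate this recursion when each $A_i$ is one of the $P_I$.

In that case each $w_i$ contributes at most $\Lambda\|w_i\|$ to the sum of the reaction differences, by (3.2). For the first estimate, take a unit vector $\xi$ and put $\xi_i:=A_i\cdots A_{N-1}\xi$. Summation by parts and (3.2) give
$$
\langle\xi,d_N\rangle=\sum_i\langle\xi_i,w_i\rangle\le(1+\Lambda)|w|_*.\qquad∎
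$$

Inserting zero increments does not change a trajectory in $C$. Lemma 3.3 can therefore compare trajectories with different numbers of steps.

## 4. Necessary Optimality Conditions

Let $0<h\le1$. A *grid* is a vector $(h_0,\dots,h_{k-1})\in[0,h]^k$, and its *length* is $T=\sum_ih_i$. A *process* on the grid is given by
$$
x_{i+1}=\Pi\big(x_i+h_ig(x_i,u_i)\big),\qquad u_i\in U,\quad i=0,\dots,k-1, \tag{4.1}
$$
with the prescribed $x_0$.

Fix a class $\mathcal G$ of grids whose set of lengths is $[0,T_*]$. Problem $(P_k)$ is to minimize $\varphi_0(x_k,T)$ over all processes on grids from $\mathcal G$, subject to $\varphi_l(x_k,T)\le0$ for $l=1,\dots,r$. The two main classes are:

- *uniform grids*: $h_i=T/k$ with $0\le T\le T_*$, where $h=T_*/k$;
- *free grids*: all grids of length at most $T_*$, where $k\ge T_*/h$.

We also allow inexact solutions. Let $0\le\sigma\le1$, and consider a grid from $\mathcal G$ of length $\bar T$, controls $\bar u_i\in U$, and states $\bar x_i$ with $\bar x_0=x_0$. Put $\bar g_i:=g(\bar x_i,\bar u_i)$. These data form a *$\sigma$-optimal solution* if the endpoint constraints hold and, for some vectors $e_i$,
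$$
\bar x_{i+1}=\Pi(\bar x_i+h_i\bar g_i+e_i),\qquad|e|_*\le\sigma,\qquad\varphi_0(\bar x_k,\bar T)\le\inf(P_k)+\sigma. \tag{4.2}
$$
Optimal solutions correspond to $\sigma=0$. The *reactions* are $\bar\nu_i:=\bar x_i+h_i\bar g_i+e_i-\bar x_{i+1}\in N(\bar x_{i+1};C)$.

**Definition 4.1.** Let $\delta\ge0$. Consider $\lambda\in\mathbb R^{r+1}$, $H\in\mathbb R$, vectors $p_0,\dots,p_k,q_0,\dots,q_{k-1}\in\mathbb R^n$, and $\gamma_0,\dots,\gamma_{k-1}\in\mathbb R^s$. They form a *$\delta$-multiplier* if there are $\widetilde T$, $y_i\in C$ and $\nu_i\in N(y_{i+1};C)$ with
$$
|\widetilde T-\bar T|+\max_i\|y_i-\bar x_i\|+\sum_i\|\nu_i-\bar\nu_i\|\le\delta \tag{4.3}
$$
for which the following conditions hold.

1. **Nontriviality:** $\lambda_l\ge0$ and $\lambda_0+\dots+\lambda_r=1$.
2. **Adjoint system:** for $i<k$,
$$
p_{i+1}-q_i=\sum_j\gamma_{ij}a_j,\qquad q_i-p_i\in h_i\,\partial\langle-q_i,g(\cdot,\bar u_i)\rangle(y_i).
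$$
3. **Transversality:** $(-p_k,H)\in\sum_l\lambda_l\partial\varphi_l(y_k,\widetilde T)$.
4. **Complementary slackness:** the implications (3.1) hold for $(y_{i+1},\nu_i,q_i,\gamma_i)$, $i<k$. Moreover, $\lambda_l=0$ whenever $l\ge1$ and $\varphi_l(\bar x_k,\bar T)<-2L\delta$.

A $0$-multiplier is called *exact*. Under (H3), a $\delta$-multiplier *in smooth form* is defined by replacing the inclusions in 2 and 3 with equations along the solution itself:
$$
p_i=q_i+h_i\nabla_xg(\bar x_i,\bar u_i)^*q_i,\qquad(-p_k,H)=\sum_l\lambda_l\nabla\varphi_l(\bar x_k,\bar T). \tag{4.4}
$$
In that form the tolerance enters only the complementary slackness conditions.

Given a multiplier, define the maximized Hamiltonian and the *defect* at node $i$ by
$$
H_i:=\sup_{v\in U}\langle q_i,g(\bar x_i,v)\rangle,\qquad D_i:=\big(H_i-\langle q_i,\bar g_i\rangle\big)+|H_i-H|. \tag{4.5}
$$
Thus $D_i=0$ means that $\bar u_i$ maximizes the Hamiltonian over all of $U$, and that the maximum equals the constant $H$ from the transversality condition.

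**Theorem 4.2 (any class of grids).** *Consider a $\sigma$-optimal solution to $(P_k)$. Let $0<\delta\le\sqrt{h+\sigma}$ and $\bar T+\delta\le T_*$. Then there is a $\delta$-multiplier such that*
$$
|H|+\max_i\|p_i\|+\max_i\|q_i\|+\sum_{i,j}|\gamma_{ij}|\le K \tag{4.6}
$$
*and*
$$
\sum_{i:\,D_i>\varepsilon}h_iD_i\le K(h+\sigma),\qquad\text{where }\ \varepsilon:=\frac{K(h+\sigma)}{\delta}. \tag{4.7}
$$
*Under (H3) it can be chosen in smooth form.*

For $\sigma=0$ and $\delta=h^{1/2}$ this gives $\sum_ih_iD_i\le Kh^{1/2}$. On uniform grids with $\bar T>0$, the defects larger than $Kh^{1/2}$ have sum at most $K/\bar T$, however large $k$ is.

Now consider free grids with $h$ fixed, and let $V(k):=\inf(P_k)$. Since zero steps are allowed, $V$ is nonincreasing. Given $R\ge1$, call $k$ *$R$-regular* if
$$
V(k+m)\ge V(k)-Rmh^2\quad\text{for all }m\in\mathbb N. \tag{4.8}
$$
For instance, every minimizer of $k\mapsto V(k)+Rh^2k$ is $R$-regular.

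**Theorem 4.3 (free grids).**

**(i)** *Let $k$ be $R$-regular, and consider an optimal solution to $(P_k)$ on free grids. Let $0<\delta\le h^{2/3}$ and $\bar T+\delta\le T_*$. Then there is a $\delta$-multiplier satisfying (4.6) and*
$$
\sum_{i:\,D_i>\varepsilon}h_iD_i\le KRh,\qquad\text{where }\ \varepsilon:=\frac{KRh}{\sqrt\delta}. \tag{4.9}
$$
*Under (H3) it can be chosen in smooth form. For $\delta=h^{2/3}$ we obtain $\sum_ih_iD_i\le KRh^{2/3}$.*

**(ii)** *If $r=0$, at most $K/(Rh)$ of the integers $k\ge k_0:=\lceil T_*/h\rceil$ fail to be $R$-regular. In particular, their proportion in $[k_0,2k_0)$ is at most $K/R$.*

For smooth data the tolerance can be removed when the contacts are not too close to degenerate. Consider an optimal solution with $\bar T<T_*$, and choose representations $\bar\eta_i$ of $\bar\nu_i$ with maximal support. Define the *margin* $\mu$ as the smallest positive number among
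$$
c_j-\langle a_j,\bar x_{i+1}\rangle,\qquad\bar\eta_{ij},\qquad-\varphi_l(\bar x_k,\bar T)\ \ (l\ge1),\qquad T_*-\bar T.
$$

**Corollary 4.4.** *Under (H3), an optimal solution with $\bar T<T_*$ has an exact multiplier satisfying (4.6) and the inequality in (4.7) with $\varepsilon=K(h/\mu+h^{1/2})$. On free grids with $R$-regular $k$, it has an exact multiplier satisfying (4.6) and the inequality in (4.9) with $\varepsilon=KR(h/\sqrt\mu+h^{2/3})$.*

A margin of order $h$ thus gives error $O(h^{1/2})$ with exact multipliers on free grids with regular $k$. On uniform grids the same margin may leave an error that does not vanish; see Example 6.1.

For comparison with [3], we record the case of convex velocity sets, which is assumed there. Apart from the uniform bound (4.6), this statement is of a standard type.

**Proposition 4.5.** *Let all the sets $g(x,U)$ be convex. Every optimal solution on uniform grids with $0<\bar T<T_*$ has an exact multiplier satisfying (4.6), $\langle q_i,\bar g_i\rangle=H_i$ for all $i$, and $\frac1k\sum_iH_i=H$.*

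**Remark 4.6.** The explicit scheme of [3] is $x_{i+1}=x_i+h_ig(x_i,u_i)-n_i$, with $n_i\in N(x_i;C)$ and $x_k\in C$. It must land exactly on the boundary, so it can be infeasible on uniform grids. This happens for $C=\mathbb R^2_+$, $g\equiv(-1,-1)$, $x_0=(1,\sqrt2)$ and $T>\sqrt2$.

Every trajectory of that scheme does, however, satisfy the recursion in (4.2), with $n_k:=0$ and $e_i:=n_{i+1}-n_i$. Here $|e|_*\le2\max_i\|n_i\|$, which is $O(h)$ when the discrete velocities are bounded. Theorem 4.2 therefore applies to the discrete solutions of [3] whenever $\sigma\le1$ bounds both this number and the excess of their terminal cost over $\inf(P_k)$.

## 5. Proofs of the Optimality Conditions

### 5.1. A perturbed system

Put $G_i:=g(\cdot,\bar u_i)$ and $\psi_l:=\varphi_l$. To obtain the smooth form, take instead their first-order Taylor polynomials at $\bar x_i$ and $(\bar x_k,\bar T)$. In both cases $G_i$ and $\psi_l$ are $L$-Lipschitz. Within distance $\delta$ of these base points, they differ from the original functions by at most $L\delta^2$.

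For $z=(w_i,\tau_i)_{i<k}\in(\mathbb R^{n+1})^k$, define
$$
y_0:=x_0,\qquad y_{i+1}:=\Pi\big(y_i+h_iG_i(y_i)+e_i+w_i\big),\qquad\widetilde T:=\bar T+\sum_i\tau_i, \tag{5.1}
$$
and let $\nu_i$ be the reactions in this recursion. Put
$$
\Phi:=\max\{\varphi_0-\varphi_0(\bar x_k,\bar T),\ \varphi_1,\dots,\varphi_r\}.
$$
Let $J(z)$ be the value at $(y_k,\widetilde T)$ of the same maximum formed with the functions $\psi_l$. Then $J$ is Lipschitz and $J(0)=0$.

Nonexpansiveness of $\Pi$, the discrete Gronwall inequality and the second estimate of Lemma 3.3 show that
$$
\text{the left side of (4.3) is at most }\ K\sum_i\big(\|w_i\|+|\tau_i|\big). \tag{5.2}
$$

**Lemma 5.1.** *Let $Y\ni0$ be compact and convex, and let $\Gamma>0$. Suppose that (4.3) holds and $J(z)\ge-\Gamma$ for every $z\in Y$. Then there is a $\delta$-multiplier satisfying (4.6) and*
$$
\sum_i\big(\langle q_i,w_i\rangle-H\tau_i\big)\le2\Gamma\quad\text{for all }(w_i,\tau_i)_{i<k}\in Y. \tag{5.3}
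$$

*Proof.* Take $z$ and $\zeta$ from Lemma 3.1. Each step of (5.1) is a composition of two maps of the pair $(y,z)$ that leave $z$ unchanged: the addition of the increment, and the projection. Apply the maximum rule and then the chain rule backward in time. We obtain convex weights $\lambda$ and vectors with
$$
(-p_k,H)\in\sum_l\lambda_l\partial\psi_l(y_k,\widetilde T),\qquad-q_i\in\partial\langle-p_{i+1},\Pi\rangle(y_{i+1}+\nu_i),
$$
$$
q_i-p_i\in h_i\partial\langle-q_i,G_i\rangle(y_i),\qquad\zeta=(-q_i,H)_{i<k}.
$$
This gives (5.3), and Lemma 3.2 supplies $\gamma$ and (3.1).

If $l\ge1$ and $\lambda_l>0$, then $\psi_l(y_k,\widetilde T)\ge\psi_0(y_k,\widetilde T)-\varphi_0(\bar x_k,\bar T)\ge-L\delta$. Hence $\varphi_l(\bar x_k,\bar T)\ge-2L\delta$.

It remains to prove (4.6). By Lemma 3.3 and the Gronwall inequality, $J$ is $K$-Lipschitz in $w$ for the norm $|\cdot|_*$. Therefore $|\sum_i\langle q_i,w_i\rangle|\le K|w|_*$ for all $w$. Sum by parts and choose the partial sums of $w$ to be suitable unit vectors. This yields
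$$
\|q_{k-1}\|+\sum_{i<k-1}\|q_{i+1}-q_i\|\le K.
$$
We also have $\|(p_k,H)\|\le L$ and $\|p_i-q_i\|\le Lh_i\|q_i\|$. Thus $\sum_i\|p_{i+1}-q_i\|\le K$, and the bound in Lemma 3.2 completes the proof. ∎

For the two theorems we vary the velocities and the durations of the steps together. Define the compact convex sets
$$
Z_i:=\{(\alpha f-\bar g_i,\ \alpha-1)\mid0\le\alpha\le2,\ f\in F(\bar x_i)\}.
$$
Then
$$
\max_{(w,\tau)\in Z_i}\big(\langle q_i,w\rangle-H\tau\big)=2(H_i-H)_+-\langle q_i,\bar g_i\rangle+H=D_i.
$$
For $0<\theta\le1$ and $\beta>0$, let $Y(\theta,\beta)$ consist of all $z$ of the form
$$
(w_i,\tau_i)=h_i\theta_i(\alpha_if_i-\bar g_i,\ \alpha_i-1)\in h_i\theta_iZ_i,\qquad0\le\theta_i\le\theta,\quad\sum_ih_i\theta_i\le\theta\beta. \tag{5.4}
$$
This set is compact and convex, and it contains $0$. By (5.2), we can fix $K_0\ge4$ such that (4.3) holds on $Y(\theta,\beta)$ whenever $K_0\theta\beta\le\delta$.

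Suppose in addition that $J\ge-\Gamma$ on this set. Lemma 5.1 then gives a multiplier with $\sum_ih_i\theta_iD_i\le2\Gamma$ for all weights $\theta_i$ allowed in (5.4). Let $S:=\{i\mid D_i>2\Gamma/(\theta\beta)\}$. If $\sum_Sh_i\ge\beta$, the weights $\theta_i=\theta\beta/\sum_Sh_j$ on $S$ contradict that inequality. So we may take $\theta_i=\theta$ on $S$ and zero elsewhere, which gives
$$
\sum_{i:\,D_i>2\Gamma/(\theta\beta)}h_iD_i\le\frac{2\Gamma}{\theta}. \tag{5.5}
$$
Both theorems are now reduced to lower bounds for $J$.

### 5.2. Proof of Theorem 4.2

**Lemma 5.2.** *Let $y_0=x_0$ and $y_{i+1}=\Pi(y_i+d_if_i+e_i')$ for $i<N$. Suppose that $d_i\in[0,2h]$, $f_i\in F(y_i)$, $|e'|_*\le\rho$ and $T:=\sum_id_i\le T_*$. Then every grid $(h_l')_{l<k}$ of length $T$ carries a process with $\|x_k-y_N\|\le K(h+\rho)$.*

*Proof.* Put $s_i:=\sum_{j<i}d_j$ and $t_l:=\sum_{j<l}h'_j$, and let $f(t):=f_i$ on $[s_i,s_{i+1})$. Comparing with zero increments in Lemma 3.3 gives
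$$
\|y_i-y_{i'}\|\le\kappa\big(L|s_i-s_{i'}|+2\rho\big). \tag{5.6}
$$
Merge the old and new steps into one list ordered by their right endpoints, keeping the order within each family. At any stage where $i$ old and $l$ new steps have been completed, $|s_i-t_l|\le2h$. Let $\hat y_l$ be the current value of $y$ just before the new step $l$, and put $\hat y_k:=y_N$.

By (5.6), $f(t)$ lies within $K(h+\rho)$ of ${\rm co}\,g(\hat y_l,U)$ for $t\in[t_l,t_{l+1})$. Hence there are $b_l\in h'_l\,{\rm co}\,g(\hat y_l,U)$ with
$$
\Big\|b_l-\int_{t_l}^{t_{l+1}}f(t)\,dt\Big\|\le Kh_l'(h+\rho).
$$
The Bárány–Grinberg theorem provides $u_l\in U$ such that all partial sums of the vectors $h'_lg(\hat y_l,u_l)-b_l$ have norm at most $4nLh$. Let $x$ be the process with these controls.

Run both recursions along the merged list, giving each a zero increment at the steps of the other. At the stage $(i,l)$ their accumulated increments differ by at most $K(h+\rho)+L\sum_{j<l}h_j'\|x_j-\hat y_j\|$. Lemma 3.3 gives
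$$
\|x_l-\hat y_l\|\le K(h+\rho)+\kappa L\sum_{j<l}h_j'\|x_j-\hat y_j\|,\qquad l\le k.
$$
The Gronwall inequality finishes the proof. ∎

Take $\theta=1$ and $\beta=\delta/K_0$, and let $z$ be as in (5.4). Put $d_i:=h_i+\tau_i\in[0,2h]$, so that $0\le\widetilde T\le T_*$. Choose $f_i'\in F(y_i)$ with $\|f_i'-f_i\|\le L\delta$. The vector
$$
h_i\big[(1-\theta_i)g(y_i,\bar u_i)+\theta_i\alpha_if_i'\big]\in d_iF(y_i)
$$
differs from $h_iG_i(y_i)+w_i$ by at most $Lh_i\delta^2+3Lh_i\theta_i\delta$. These errors sum to at most $K\delta^2$.

Apply Lemma 5.2 with $\rho=\sigma+K\delta^2$ to a grid from $\mathcal G$ of length $\widetilde T$. Since $\delta^2\le h+\sigma$, we get a process with $\|x_k-y_k\|\le K(h+\sigma)$. If it violates an endpoint constraint, then $\Phi(x_k,\widetilde T)>0$. Otherwise $\Phi(x_k,\widetilde T)\ge-\sigma$ by (4.2). In both cases $J(z)\ge-K(h+\sigma)$, and (5.5) yields (4.7). ∎

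### 5.3. Proof of Theorem 4.3

**(i)** If $\delta<h^2$, take the multiplier from Theorem 4.2. Its defects are bounded by (4.6), so the sum in (4.9) is empty for a suitable $K$. Assume now that $h^2\le\delta\le h^{2/3}$, and put
$$
\beta:=\sqrt\delta\in[h,h^{1/3}],\qquad\theta:=\beta/K_0\le1/4,\qquad\ell:=\theta h.
$$
We will show that $J\ge-KR\beta h$ on $Y(\theta,\beta)$. By continuity, it suffices to treat $z$ in (5.4) with $f_i\in{\rm co}\,g(\bar x_i,U)$.

*Step 1: a competing process.* Each weight $h_i\theta_i$ is at most $\ell$. Split the indices into consecutive blocks of total weight at most $2\ell$, with all blocks but the last having weight at least $\ell$. There are at most $\theta\beta/\ell+1\le2\beta/h$ blocks.

For each block, the vector $\sum_ih_i\theta_i\alpha_i(f_i,1)$ lies in the convex cone generated by the vectors $(g(\bar x_i,v),1)$, with $i$ in the block and $v\in U$. By Carathéodory's theorem it is a sum of at most $n+1$ terms
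$$
b\,\big(g(\bar x_i,v),1\big),\qquad b\ge0.
$$
The last coordinate shows that the numbers $b$ of one block sum to at most $4\ell\le h$.

For each such term, insert a step of length $b$ with control $v$ just before the original step $i$. Then shorten each original step to $(1-\theta_i)h_i$, keeping its control $\bar u_i$. The new grid has length $\widetilde T\le T_*$ and has $k+m$ steps, where
$$
m\le2(n+1)\beta/h. \tag{5.7}
$$

*Step 2: a first estimate.* Let $\hat x_i$ be the state of the new process just before the original step $i$, and let $\hat x_k$ be its endpoint. Let $B_i$ be the total length inserted at node $i$, with $B_k=0$. Then $\|\hat x_0-\bar x_0\|\le LB_0$ and
$$
\|\hat x_{i+1}-\bar x_{i+1}\|\le(1+Lh_i)\|\hat x_i-\bar x_i\|+Lh_i\theta_i+LB_{i+1}.
$$
Since $\sum_i(B_i+h_i\theta_i)\le3\theta\beta\le\delta$, all states visited at node $i$ lie within $K\delta$ of $\bar x_i$.

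*Step 3: comparison with (5.1).* Give the recursion (5.1) zero increments at the inserted steps, and subtract its increments from those of the new process. At an inserted step the difference is $b\,g(\bar x_i,v)$, up to an error of at most $Kb\delta$. At the original step $i$ it is
$$
-h_i\theta_i\alpha_if_i+h_i\big[g(\hat x_i,\bar u_i)-G_i(y_i)\big]-h_i\theta_i\big[g(\hat x_i,\bar u_i)-\bar g_i\big].
$$
The terms $b\,g(\bar x_i,v)$ and $-h_i\theta_i\alpha_if_i$ cancel over each block, so their partial sums have norm at most $8L\ell$. The remaining terms before the original step $i$ have total norm at most $K\delta^2+L\sum_{j<i}h_j\|\hat x_j-y_j\|$. By Lemma 3.3,
$$
\|\hat x_i-y_i\|\le K(\ell+\delta^2)+\kappa L\sum_{j<i}h_j\|\hat x_j-y_j\|,\qquad i\le k.
$$
We have $\ell\le\beta h$ and $\delta^2=\beta^4\le\beta h$. The Gronwall inequality gives $\|\hat x_k-y_k\|\le K\beta h$.

*Step 4: use of regularity.* The new process either violates an endpoint constraint or costs at least $V(k+m)$. By (4.8) and (5.7),
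$$
\Phi(\hat x_k,\widetilde T)\ge-Rmh^2\ge-KR\beta h.
$$
Together with Step 3, this gives $J(z)\ge-KR\beta h$. Since $\theta=\beta/K_0$, estimate (5.5) becomes (4.9).

**(ii)** Lemma 5.2 approximates any process by one with $k_0$ steps and the same final time. For $r=0$ this gives $V(k_0)-\inf_kV(k)\le Kh$.

Let $k_1$ be the least irregular integer, and choose $m_1$ violating (4.8). Let $k_2$ be the least irregular integer not below $k_1+m_1$, and continue in this way. The disjoint intervals $[k_j,k_j+m_j)$ cover all irregular integers. Since $V$ is nonincreasing,
$$
Rh^2\sum_jm_j\le\sum_j\big(V(k_j)-V(k_j+m_j)\big)\le Kh.\qquad∎
$$

### 5.4. Exact multipliers

*Proof of Corollary 4.4.* We claim that for $\delta\le\mu/K$, with $K$ large enough, condition 4 of Definition 4.1 implies its exact version.

This is clear for $\lambda$. For the first two implications in (3.1) it follows from $I(y_{i+1})\subset I(\bar x_{i+1})$. That inclusion also gives $\nu_i\in N(\bar x_{i+1};C)$.

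By Hoffman's bound [12], the distance to the solution set of a consistent linear system is at most a constant times the residual, with the constant depending only on the matrix. Hence $\nu_i$ has a representation $\eta$ at $\bar x_{i+1}$ with $\|\eta-\bar\eta_i\|<\mu$. As $\nu_i$ is normal to $C$ at both points,
$$
0=\langle\nu_i,y_{i+1}-\bar x_{i+1}\rangle=\sum_j\eta_j\big(\langle a_j,y_{i+1}\rangle-c_j\big).
$$
So $\eta$ is also a representation at $y_{i+1}$. It follows that $I^+(\bar x_{i+1},\bar\nu_i)\subset I^+(y_{i+1},\nu_i)$, which proves the claim.

Now apply the smooth forms of Theorems 4.2 and 4.3, with $\delta=\min\{\mu/K,h^{1/2}\}$ and $\delta=\min\{\mu/K,h^{2/3}\}$ respectively. ∎

*Proof of Proposition 4.5.* For small $\theta>0$, let $Y$ consist of all $z$ with
$$
(w_i,\tau_i)=\theta h_i(f_i-\bar g_i+\alpha\bar g_i,\ \alpha),\qquad f_i\in F(\bar x_i),\quad|\alpha|\le1.
$$
To bound $J$ on $Y$, we may assume by density that $f_i=g(\bar x_i,v_i)$. By convexity, there is a process on the uniform grid with steps $(1+\theta\alpha)h_i$ whose drift is $(1-\theta)g(x_i,\bar u_i)+\theta g(x_i,v_i)$.

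This process stays within $K\theta$ of $\bar x$. Its increments therefore equal $h_ig(x_i,\bar u_i)+w_i$ up to $Kh_i\theta^2$. Hence $\|x_k-y_k\|\le K\theta^2$, and $J\ge-K\theta^2$ on $Y$. By (5.2) and Lemma 5.1 there is a $K\theta$-multiplier with
$$
\sum_ih_i\big(H_i-\langle q_i,\bar g_i\rangle\big)+\Big|\sum_ih_i\big(\langle q_i,\bar g_i\rangle-H\big)\Big|\le K\theta.
$$
For small $\theta$, complementary slackness is exact by the claim in the preceding proof, which did not use (H3). The exact conditions are closed under limits. Let $\theta\downarrow0$, using (4.6) and the closedness of the subdifferential graphs. ∎

## 6. Examples and Sharpness

In this section $r=0$ and $T_*=3/2$. Superscripts on $x$, $y$, $p$ and $q$ denote coordinates. The data are polynomials, cut off outside a fixed large ball so that (H1)–(H3) hold. The conclusions apply to both forms of multipliers.

The first two examples use a lattice obstruction, as do the counterexamples for nonsmooth costs in [14]. Here the costs are smooth, and the obstruction comes from the reflection. In both examples the grid is uniform, $k=2N+1$, and
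$$
t:=T/k,\qquad S_i:=\sum_{j<i}u_j,\qquad M:=\max_{0\le i\le k}(-S_i).
$$

**Example 6.1 (the tolerance cannot be dropped).** Let $C=\{x\in\mathbb R^3\mid x^1\ge0\}$, $x_0=0$, $U=\{-1,1\}$, and
$$
g=(u,u,x^2),\qquad\varphi_0=2x^1-x^2-x^3+(T-1)^2+T^2/4.
$$
Since $x_k^1=t(S_k+M)$, we find
$$
2x_k^1-x_k^2-x_k^3=t\big[2M+(1-tN)S_k\big]-t^2\sum_ju_j(N-j).
$$
For $T>0$ we have $0<1-tN<1$. As $S_k$ is odd and $M\ge\max\{0,-S_k\}$, the bracket is smallest exactly when $S_k=1$ and $M=0$. Both terms are thus minimized by a single control: $\bar u_j=1$ for $j\le N$, and $\bar u_j=-1$ for $j>N$. The resulting cost is $(T-1)^2+O(1/k)$, so $\bar T\to1$.

We have $\bar x_i^1\ge t$ for all $i\ge1$. Every $\delta$-multiplier with $\delta<t$ therefore has $\gamma=0$ and $q_i=(-2,\,1+t(2N-i),\,1)$. For $N/2\le i\le N$,
$$
H_i-\langle q_i,\bar g_i\rangle\ge2\big(1-t(2N-i)\big)\ge\tfrac12-o(1).
$$
With exact multipliers, the maximum condition fails by a fixed amount on about a quarter of the nodes.

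**Example 6.2 (exceptional nodes occur).** Let $C=\{x\in\mathbb R^2\mid x^1\ge0\}$, $x_0=0$, $U=\{-1,0,1\}$, and
$$
g=\big(u,\ u-(1-u^2)/2\big),\qquad\varphi_0=2x^1-x^2+(T-1)^2.
$$
The cost is $t(2M+S_k+Z/2)+(T-1)^2$, where $Z$ counts the zero controls. Since $2M+S_k\ge|S_k|$ and $k$ is odd, every optimal control has $Z=1$, and $\bar T\to1$.

Every multiplier has $q_i^2=1$. Hence $D_i\ge1/2$ at the node where $\bar u_i=0$, whatever $\delta$ is. The right side $Kh$ of (4.7) thus cannot be replaced by $o(h)$ when $\varepsilon\to0$.

**Theorem 6.3 (sharpness).** *Let $0<\delta\le1/10$, and consider three cases:*

- **(a)** *uniform grids, $\delta\ge h$, and $B:=h/(20\delta)$;*
- **(b)** *free grids with $h=1/N$ and $k=2N-1$, $\delta\ge h$, and $B:=h/(20\delta)$;*
- **(c)** *free grids with any $k\in[T_*/h,2T_*/h]$, $\delta\ge h^2$, and $B:=h/(6\sqrt\delta)$.*

*In each case there are $C$, a finite set $U$, and polynomials $g$ and $\varphi_0$, all independent of $h$, $k$ and $\delta$, with the following property. For a suitable $x_0$ in a fixed bounded set, $(P_k)$ has a unique optimal solution. Its final time satisfies $1/2\le\bar T\le5/4$, and every $\delta$-multiplier has*
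$$
D_i\ge B-\delta\quad\text{for all }i.
$$

*Proof.* Put $A:=2\delta$. The first four coordinates are the same in all cases. They start at $(0,0,A,B)$, are constrained by $x^1,x^2,x^3\ge0$, and have drift
$$
(v,\,-v,\,-v^2,\,0),\qquad v\in\{-1,0,1\}.
$$
The remaining coordinates evolve independently of these and of $v$. The cost is
$$
\varphi_0=x^1+x^2+x^3x^4+\chi,
$$
where $\chi$ depends only on the remaining coordinates and on $T$.

Let $\omega$ be the oscillation of the partial sums of $(h_iv_i)$, that is, their maximum minus their minimum, including the empty sum. Put $\tau:=\sum_ih_iv_i^2$. Then $x_k^1+x_k^2=\omega$ and $x_k^3=(A-\tau)_+$. Let $E$ be the excess of $\chi$ over its minimum $\chi_{\min}$ among all processes. The cost equals
$$
\chi_{\min}+AB+E+\omega-B\min\{A,\tau\}.
$$
We will choose the remaining data so that $E=0$ determines the grid and the remaining controls, and so that
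$$
E+\omega>B\min\{A,\tau\}\quad\text{whenever some }v_i\ne0. \tag{6.1}
$$
The optimal solution is then unique and has $\bar v\equiv0$.

This implies the defect bound. For any $\delta$-multiplier we have $y_i^3\ge A-\delta>0$, and the drift does not depend on $x^3$. Hence $-q_i^3=-p_k^3\ge B-\delta$. Changing $v$ from $0$ to $\pm1$ changes the Hamiltonian by $\pm(q_i^1-q_i^2)-q_i^3$. For one of the signs this is at least $B-\delta$.

*Cases (a) and (c).* Add unconstrained coordinates $x^5,x^6$ that start at $0$ and have drift $(1,x^5)$. Let $\chi:=T^2-2x^6+(T-1)^2$ and $t:=1/(k+1)$. Along any process,
$$
\chi=\sum_ih_i^2+(1-T)^2=t+\sum_i(h_i-t)^2+(T-kt)^2.
$$
So $E=0$ exactly when all steps equal $t$, which is admissible. Then $\bar T=k/(k+1)$.

In case (a) we have $k\ge15$ and $AB=h/10<t/2$. Suppose some $v_i\ne0$. If $T/k\ge t/2$, then $\omega\ge t/2$. Otherwise $E\ge(kt/2)^2\ge t/2$. This proves (6.1).

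In case (c) we have $t\ge h/4$, so $B\sqrt A\le t$ and $AB<t/2$. Suppose $m\ge1$ steps have $v_i\ne0$. If one of them has length at least $t/2$, then $\omega\ge t/2>AB$. Otherwise
$$
E+\omega>\frac{mt^2}4+\frac\tau m\ge t\sqrt\tau\ge B\sqrt{A\tau}\ge B\min\{A,\tau\}.
$$

*Case (b).* Add coordinates $x^5,x^6,x^7\ge0$ that start at $(0,0,1)$. Give them the drift $(5w-4,\,4-5w,\,-w)$, where $w\in\{0,1\}$ is a second control, independent of $v$. Let $\chi:=x^5+x^6+x^7$. Then
$$
\chi=\omega'+(1-W)_+,\qquad W:=\sum_ih_iw_i,
$$
where $\omega'$ is the oscillation of the partial sums of $h_i(5w_i-4)$.

Call a maximal string of steps with $w_i=1$ a *run*. There are at most $N$ runs, each of duration at most $\omega'$. Thus $\omega'\ge hW$ and $\chi\ge h+\frac12(1-W)_+$. The value $h$ is attained by $w=(1,0,1,\dots,0,1)$ with steps $h,h/4,h,\dots,h/4,h$.

Suppose that $E<h/8$. Then $\omega'<9h/8$ and $W>1-h/4$. Let $r_1$ count the runs with one step and $r_2$ the other runs. Since runs are separated by at least one step, $2r_1+3r_2\le2N$. Consequently
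$$
W\le r_1h+\tfrac98r_2h\le1-\tfrac38r_2h.
$$
This forces $r_2=0$ and $r_1=N$, so $w$ alternates as above.

Each step with $w_i=1$ is then longer than $3h/4$, and any two of them sum to more than $7h/4$. A step with $w_i=0$ satisfies
$$
\omega'\ge4h_i\ge h_{i-1}+h_{i+1}-\omega'>5h/8.
$$
So all steps are longer than $h/8$ when $E<h/8$. It follows that $E+\omega\ge h/8>AB$ whenever some $v_i\ne0$, which is (6.1).

If $E=0$, then $W=1$ and $\omega'=h$. The same inequalities force the steps to be $h$ and $h/4$ alternately, and $1\le\bar T<5/4$. ∎

In cases (a) and (b) we have $B\ge2\delta$ when $\delta\le h^{1/2}/7$. In case (c) this holds when $\delta\le h^{2/3}/6$. In these ranges $\sum_ih_iD_i\ge B/4$, which matches the upper bounds $Kh/\delta$ and $KRh/\sqrt\delta$ up to constants for fixed $R$.

By Theorem 4.3(ii), case (c) includes $R$-regular values of $k$ once $R$ is a large enough constant. So the tolerance and the mean defect cannot both be $o(h^{2/3})$. Case (b) shows that the regularity assumption in Theorem 4.3 cannot be removed, and that $1/2$ is the best exponent valid on free grids for every $k$.

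## 7. Concluding Remarks

We obtained a global approximate maximum principle, together with approximate constancy of the Hamiltonian, for catching-up discretizations of free-time sweeping processes over a fixed polyhedron. Uniformly in the initial state, the worst-case relation between the mean defect $\varepsilon$ and the tolerance $\delta$ is $\varepsilon\delta\asymp h$ in general. On free grids with a regular number of steps it is $\varepsilon^2\delta\asymp h^2$.

Two questions remain open. Theorem 4.3(i) allows endpoint constraints, but we counted the irregular values of $k$ only for a free endpoint. Also, Lemma 3.3 relies on the polyhedron being fixed, so the sharp orders for the moving and prox-regular sets of [4, 5, 7] are not determined here.
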